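\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}[section]

\begin{document}

\title{The Analytic Wavelet Transform of a Modulated Oscillation to All Orders, for Every Generalized Morse Wavelet}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The representation theorem of Lilly and Olhede expands the analytic wavelet transform of a modulated oscillation up to an order limited by the time decay of the wavelet. Here the expansion is established with $m$ terms whenever $t^l\psi^{(l)}(t)$ is integrable for $l\le m$, which is true of every generalized Morse wavelet for every $m$. For a bounded signal whose modulation at order $m$ has level $\theta\le1$ at all times, the residual is bounded explicitly and uniformly in scale. If the modulation is controlled only on a sufficiently long window, one leakage term is added. For Morse wavelets of duration $P=\sqrt{\beta\gamma}$, with $\gamma$ fixed and $\beta$ bounded away from zero, the bound is $[C\theta(1+P/\sqrt m)]^m$ times the amplitude bound. When $m\ge2$ and $\theta(1+P/\sqrt m)\le1$, no formula using the same signal derivatives has a smaller worst-case error on the instantaneous frequency curve, apart from the value of $C$. This remains true among exactly analytic signals if $m\le P^2$, or if $\beta$ is a fixed non-integer. Finally, if the $n$th modulation function is at most $n!\,\delta^n$ for all $n$ and $P\delta$ is small, a suitable truncation has an error of order $\exp(-c\min\{\delta^{-1},(P\delta)^{-2}\})$.
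\end{abstract}

\section{Introduction}

\IEEEPARstart{T}{his} paper determines how accurately the analytic wavelet transform (AWT) of a modulated oscillation is described by the behavior of the signal at a single instant. Such descriptions underlie both wavelet ridge analysis \cite{delprat,mallat} and synchrosqueezing \cite{dlw}. The simplest one replaces the signal by a sinusoid. Lilly and Olhede \cite{lo10} found the whole sequence of corrections to that approximation: in their AWT representation theorem, the $n$th correction is the product of an instantaneous modulation function of the signal and the $n$th frequency-domain derivative of the wavelet.

That theorem has two limitations. The number of terms is restricted by the time decay of the wavelet, and for the generalized Morse wavelets \cite{ow,lo09} it cannot exceed the parameter $\beta$. The short wavelets that are preferred for their low bias are therefore those about which it says least. In addition, its residual bound combines a Taylor remainder inside a window with the wavelet tail outside, and enlarging the window reduces one at the expense of the other. The actual size of the residual is left undetermined.

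The expansion has since been applied to multivariate signals \cite{lo12} and to the comparison of reconstruction methods \cite{iatsenko}, and ridges have been studied in noise \cite{liu}. Daubechies, Lu, and Wu \cite{dlw} bound the error of the sinusoidal approximation in terms of absolute moments of the wavelet. High-order synchrosqueezing was introduced in \cite{pham}, and Li, Chen, Jiang, and Yu \cite{li26} have recently bounded the errors of reassignment operators of arbitrary order. Their analysis treats the amplitude as locally constant, and requires more finite moments of the window as the order increases. A Morse wavelet has infinite absolute moments of every order $n\ge\beta$, so estimates of this kind stop at the same obstacle.

In other settings it is well known that oscillation can substitute for decay. This is the principle of nonstationary phase \cite[Sec.~7.7]{hormander}. Moment expansions for distributions were developed by Estrada and Kanwal \cite{estrada}, and applied to wavelet transforms at extreme scales in \cite{pathak}. For a fixed smooth multiplier acting on a slowly varying wave, expansions to all orders are classical \cite{treves}, as are exponentially small remainders for analytic data \cite{sjostrand}. We draw on these ideas. Here, however, the multiplier is singular at zero frequency, the signal has finitely many derivatives, and its frequency need not stay away from zero.

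Our aim is a residual bound that holds at every order and scale, and that has the correct joint dependence on the order, the modulation strength, and the wavelet duration. Section~\ref{sec:back} recalls the earlier theorem. Section~\ref{sec:meas} introduces the measures of signal and wavelet that we need, and Section~\ref{sec:main} gives the new representation theorem. Section~\ref{sec:limits} establishes matching lower bounds for the Morse wavelets and examines the best truncation. A discussion follows, and the longer proofs are collected in the appendices.

\section{Background}\label{sec:back}

This section fixes notation, which is mostly that of \cite{lo10}, and states the result to be improved.

\subsection{Modulated Oscillations}

Let $x(t)=\Re\{z(t)\}$. We call $z$ an \emph{analytic signal} if it is square-integrable and its Fourier transform vanishes at negative frequencies. This is assumed in \cite{lo10}, but we assume it only where stated. Where $z\neq0$, the instantaneous bandwidth $\upsilon$ and frequency $\omega$ are defined by $z'/z=\upsilon+i\omega$. When $\omega>0$, the \emph{instantaneous modulation functions} are
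\begin{equation}
\widetilde\rho_n(t)\equiv\frac{1}{\omega^n(t)z(t)}\,\frac{\partial^n}{\partial\tau^n}\Big[z(t+\tau)e^{-i\omega(t)\tau}\Big]_{\tau=0}.
\end{equation}
With $\eta=\omega-i\upsilon$, the signal has \emph{stability level} at most $\delta$ to order $m$, in the sense of \cite{lo10}, if
\begin{equation}\label{stability}
|\upsilon|\le\delta\omega,\qquad |\eta^{(n-1)}|\le\delta^n\omega^n\quad(2\le n\le m).
\end{equation}
It is shown there that $\widetilde\rho_n$ is the $n$th complete Bell polynomial in $\upsilon/\omega,\,i\eta'/\omega^2,\dots,i\eta^{(n-1)}/\omega^n$. The coefficients of this polynomial are nonnegative and sum to at most $n!$. Hence (\ref{stability}) implies
\begin{equation}\label{factorial}
|\widetilde\rho_n|\le n!\,\delta^n\qquad(1\le n\le m).
\end{equation}

\subsection{The Transform and the Morse Wavelets}

A wavelet $\psi\in L^1\cap L^2$ is analytic if $\Psi(\nu)=\int\psi(t)e^{-i\nu t}dt$ vanishes for $\nu<0$. For $x\in L^2+L^\infty$ and $s>0$, the AWT is
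\begin{equation}
W_\psi(t,s)\equiv\int\psi_s^*(\tau)\,x(t+\tau)\,d\tau,\qquad\psi_s(\tau)\equiv\psi(\tau/s)/s.
\end{equation}
The generalized Morse wavelet with parameters $\beta,\gamma>0$ has peak frequency $\omega_\psi=(\beta/\gamma)^{1/\gamma}$ and is given by
\begin{equation}\label{morse}
\Psi(\omega_\psi\nu)=2G(\nu),\qquad G(\nu)\equiv\nu^\beta e^{(\beta/\gamma)(1-\nu^\gamma)}\quad(\nu>0),
\end{equation}
with $G(\nu)=0$ for $\nu\le0$. Its duration is $P=\sqrt{\beta\gamma}$, and $|\psi(t)|$ is of exact order $|t|^{-\beta-1}$ at large times \cite{lo09}.

For these wavelets we fix $\gamma>0$ and $\beta_0>0$, and allow any $\beta\ge\beta_0$. Unless stated otherwise, $c$ and $C$ denote positive constants that depend only on $\gamma$ and $\beta_0$ and may change between occurrences.

\subsection{The Earlier Representation Theorem}

Write $m=N+1$ for the number of terms retained at truncation level $N$. Theorem~2 of \cite{lo10} concerns an analytic signal that is nonzero and $m$ times continuously differentiable on a window about $t$, and a wavelet decaying like $|t|^{-r_\psi}$ with $r_\psi\ge m+1$. It expresses $W_\psi(t,s)$ as
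\begin{equation}\label{losum}
\frac12\,z(t)\sum_{n=0}^{m-1}\frac{(-i)^n}{n!}\,\xi^n\Psi^{(n)*}(\xi)\,\widetilde\rho_n(t),\qquad\xi\equiv s\omega(t),
\end{equation}
plus a residual. For a Morse wavelet the decay condition reads $m\le\beta$. The shortest wavelet used in the data analysis of \cite{lo10} has $(\beta,\gamma)=(3/2,3)$. It admits only $m=1$, whereas the leading bias term first appears at $m=3$.

\subsection{Outstanding Questions}

Three questions remain.
\begin{enumerate}
\item[(i)] Does (\ref{losum}) remain valid beyond the order allowed by the wavelet decay?
\item[(ii)] How large is the residual, and could another local formula do better?
\item[(iii)] What accuracy is reached when the number of terms is chosen freely?
\end{enumerate}
They are addressed in Theorems~\ref{thm:main}, \ref{thm:lower}, and \ref{thm:exp}, respectively.

\section{Measures of Signal and Wavelet Variability}\label{sec:meas}

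In this section we assign one number to the signal and one to the wavelet. These two numbers will control the residual.

\subsection{Signal Variability}

As in \cite{lo12}, we allow the signal to be demodulated by any positive function $\omega(t)$, called the carrier. The instantaneous frequency is the principal example.

\begin{definition}[Modulation Level]\label{def:level}
Let $m\ge1$, and on an interval $T$ let $z\in C^m$ and $0<\omega\in C^1$. Put
\begin{equation}
\widetilde z_n(t)\equiv\frac1{\omega^n(t)}\,\frac{\partial^n}{\partial\tau^n}\Big[z(t+\tau)e^{-i\omega(t)\tau}\Big]_{\tau=0}.
\end{equation}
The pair $(z,\omega)$ has \emph{level} $\theta\in(0,1]$ at order $m$, with amplitude bound $A$, if throughout $T$
\begin{equation}\label{level}
|\widetilde z_n|\le A\theta^n\quad(0\le n\le m),\qquad\frac{|\omega'|}{\omega^2}\le\frac{\theta^2}{m}.
\end{equation}
\end{definition}

The signal may have zeros, and the carrier may drift by an arbitrarily large factor over a long interval.

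\subsection{Examples}\label{sec:examples}

Suppose first that $\omega$ is the instantaneous frequency, so that $\widetilde z_n=z\widetilde\rho_n$. Let $|z|\le A$, and let (\ref{factorial}) hold with $m\ge2$ and $m\delta\le1$. Since $n!\le m^n$ and $|\omega'|/\omega^2=|\Im\widetilde\rho_2|\le2\delta^2$, we may take
\begin{equation}\label{thetadelta}
\theta=m\delta .
\end{equation}
This covers the stability condition (\ref{stability}).

Next consider the slowly varying model
\begin{equation}\label{wkb}
z(t)=b(\epsilon t)\,e^{i\Phi(\epsilon t)/\epsilon},\qquad\omega(t)=\Phi'(\epsilon t).
\end{equation}
Here $b$ and $\Phi'$ are bounded and holomorphic in a strip of half-width $d$ about the real axis, with $|b|\le A$ in the strip. On the axis, $\Phi$ is real and $\inf\Phi'>0$. For $1\le n\le1/\epsilon$, the demodulated signal is at most $Ae^{C_1n}$ on the complex circle $|\tau|=(d/2)\sqrt{n/\epsilon}$, because its phase differs from a real constant by $O(\epsilon|\tau|^2)$. Cauchy's estimate gives $|\widetilde z_n|\le A(C_2\sqrt{n\epsilon})^n$. Also $|\omega'|/\omega^2=O(\epsilon)$. Thus, for some $C_3\ge1$ depending only on $\Phi$ and $d$, we may take
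\begin{equation}\label{thetaeps}
\theta=C_3\sqrt{m\epsilon}
\end{equation}
whenever this is at most one.

\subsection{Wavelet Variability}

\begin{definition}[Dilation Norm]
For $\psi\in C^m$ let
\begin{equation}
M_l\equiv\int|t^l\psi^{(l)}(t)|\,dt,\qquad\Lambda_m\equiv\max_{0\le l\le m}\frac{M_l}{l!}.
\end{equation}
\end{definition}

Each power of $t$ is paired with a derivative. Consequently $M_l$ is unchanged when $\psi$ is replaced by $\psi_s$, and a smooth integrable power-law tail contributes a finite amount at every order.

\begin{lemma}[Dilation Norm of the Morse Wavelets]\label{lem:morse}
For all $\beta\ge\beta_0$ and $m\ge1$,
\begin{equation}
\Lambda_m\le\big[C(1+P/\sqrt m)\big]^m .
\end{equation}
\end{lemma}
\begin{IEEEproof}
See Appendix~\ref{app:morse}.
\end{IEEEproof}

\section{Analysis of Modulated Oscillations to All Orders}\label{sec:main}

We now bound the difference between the AWT and the partial sum
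\begin{equation}\label{partial}
S_m(t,s)\equiv\frac12\sum_{n=0}^{m-1}\frac{(-i)^n}{n!}\,\xi^n\Psi^{(n)*}(\xi)\,\widetilde z_n(t),\qquad\xi=s\omega(t).
\end{equation}
When the carrier is the instantaneous frequency, this is exactly (\ref{losum}).

\subsection{Theorem}

\begin{theorem}[The All-Orders Representation Theorem]\label{thm:main}
Let $m\ge1$, and let $\psi\in C^m$ be an analytic wavelet with $\Lambda_m<\infty$. Let $x\in L^2+L^\infty$ equal $\Re\{z\}$ on $T=[t-2L,t+2L]$. Assume that $(z,\omega)$ has level $\theta\le1$ at order $m$ on $T$, with amplitude bound $A$, and that $L\omega(t)\ge2m/\theta$. Then $\Psi\in C^m(0,\infty)$, and for every $s>0$
\begin{equation}\label{mainbound}
|W_\psi(t,s)-S_m(t,s)|\le3A\,\Lambda_m\,(30\,\theta)^m+\int_{|\tau|>L}|\psi_s(\tau)\,x(t+\tau)|\,d\tau .
\end{equation}
If the assumptions hold with $T=\mathbb R$, the integral is absent. In that case every Morse wavelet with $\beta\ge\beta_0$ satisfies
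\begin{equation}\label{morsebound}
\sup_{t\in\mathbb R,\;s>0}|W_\psi(t,s)-S_m(t,s)|\le A\Big[C\theta\Big(1+\frac{P}{\sqrt m}\Big)\Big]^m ,
\end{equation}
with no relation required between $m$ and $\beta$.
\end{theorem}
\begin{IEEEproof}
Inequality (\ref{mainbound}) is proved in Appendix~\ref{app:main}. Letting $L\to\infty$ and applying Lemma~\ref{lem:morse} gives (\ref{morsebound}).
\end{IEEEproof}

The idea can be seen for a constant carrier $\omega=1$. Formally, the residual contains $\int\psi_s^*R\,e^{i\tau}d\tau$, where $R$ is the Taylor remainder of the demodulated signal. Taking absolute values at once would require moments of $\psi$. If we first integrate by parts $m$ times, each product $\psi_s^{(l)*}R^{(m-l)}$ is controlled by $|\tau^l\psi_s^{(l)}|$, which is integrable. For a drifting carrier the same operation is carried out on separate time cells, each with its own frequency.

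\subsection{Comments and Interpretation}

The first term in (\ref{mainbound}) does not involve $L$. The window can therefore be enlarged at no cost for as long as (\ref{level}) holds. The rate of wavelet decay governs the second term, which is leakage from times at which nothing has been assumed. For a fixed Morse wavelet it is $O(\|x\|_\infty(s/L)^\beta)$. A term of this order is unavoidable when $L/s$ is large. Indeed, adding the sign of the real or imaginary part of the wavelet to $x$ outside $T$ leaves $S_m$ unchanged, and one of these choices changes $W_\psi$ by at least $\frac12\int_{|\tau|>2L}|\psi_s|$.

Suppose that $|z|\le A$ and that (\ref{factorial}) holds on $\mathbb R$, with $m\ge2$ and $m\delta\le1$. Then (\ref{thetadelta}) and (\ref{morsebound}) give
\begin{equation}\label{deltabound}
|W_\psi-S_m|\le A\big[C\delta\,(m+P\sqrt m)\big]^m .
\end{equation}
At fixed order this is $O(A(P\delta)^m)$. For example, $m=3$ yields
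\begin{equation}
W_\psi\big(t,\omega_\psi/\omega(t)\big)=z(t)\Big[1+\tfrac12P^2\widetilde\rho_2(t)\Big]+O\big(AP^3\delta^3\big)
\end{equation}
uniformly for $\beta\ge\beta_0$. The bias formula of \cite{lo10} thus holds even when the wavelet has no first moment.

The bound is absolute, being expressed through $A$ rather than $|z(t)|$. Since it holds at all scales, it may be summed over the components of a multicomponent signal without any separation assumption. For general wavelets our hypothesis and that of \cite{lo10} are not nested, because we ask for derivatives of $\psi$ in place of decay. Within the Morse family ours is always satisfied.

\section{Limits of Local Approximation}\label{sec:limits}

We next show that the form of (\ref{morsebound}) cannot be improved, and then let the order grow. Throughout this section $\psi$ is a Morse wavelet.

\subsection{Optimality of the Residual Bound}

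Fix $m\ge2$ and $0<\theta\le1$. Consider all nowhere-vanishing $z$ with positive instantaneous frequency $\omega$ such that $(z,\omega)$ has level $\theta$ at order $m$ on $\mathbb R$, with $A=1$. The least worst-case error of a local formula on the instantaneous frequency curve is
\begin{equation}
E_m(\theta)\equiv\inf_{\mathcal F:\,\mathbb C^m\to\mathbb C}\ \sup_z\ \Big|W_\psi\big(0,\omega_\psi/\omega(0)\big)-\mathcal F\big(z(0),\dots,z^{(m-1)}(0)\big)\Big| .
\end{equation}
The function $\mathcal F$ is arbitrary, and $S_m$ is one choice. Let $E_m^+(\theta)\le E_m(\theta)$ be the same quantity with $z$ restricted to analytic signals.

\begin{theorem}[The Optimal Local Error]\label{thm:lower}
Let $m\ge2$, $0<\theta\le1$, and $\mu\equiv\min\{1,\theta(1+P/\sqrt m)\}$.
\begin{enumerate}
\item[(a)] For all $\beta\ge\beta_0$, we have $(c\mu)^m\le E_m(\theta)\le(C\mu)^m$, where $c$ is an absolute constant.
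\item[(b)] If $m\le KP^2$, then $E_m^+(\theta)\ge(c_K\mu)^m$, where $c_K>0$ depends only on $K$.
\item[(c)] If $\beta$ is not an integer, then $E_m^+(\theta)\ge(c_{\beta,\gamma}\mu)^m$, where $c_{\beta,\gamma}>0$ depends only on the wavelet.
\item[(d)] If $\beta$ is an integer and $\gamma=1$, then $E_m^+(\theta)\le(C_\beta\theta/m)^m$.
\end{enumerate}
\end{theorem}
\begin{IEEEproof}
See Appendix~\ref{app:lower}.
\end{IEEEproof}

Part (a) determines $E_m^{1/m}$ within constant factors, simultaneously in $m$, $\theta$, and $\beta$. Part (b), with $K=1/\gamma$, includes every order $m\ge2$ admitted in \cite{lo10}. Part (d) shows that the restrictions in (b) and (c) cannot simply be dropped.

\subsection{The Best Truncation}

\begin{theorem}[Exponential Accuracy]\label{thm:exp}
Let $0<\delta\le1$. Let $x=\Re\{z\}$, where $z$ is smooth and nowhere zero on $\mathbb R$, with $|z|\le A$, positive instantaneous frequency, and $|\widetilde\rho_n|\le n!\,\delta^n$ for all $n\ge1$. There is a constant $c>0$ such that, if
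\begin{equation}\label{bestm}
m\equiv\Big\lfloor c\min\Big\{\frac1\delta,\frac1{(P\delta)^2}\Big\}\Big\rfloor
\end{equation}
is at least $2$, then $|W_\psi(t,s)-S_m(t,s)|\le Ae^{-m}$ for all $t$ and $s$.

Conversely, for every $m\ge1$ some such $z$, with $A=1$ and not required to be an analytic signal, has $|W_\psi-S_m|\ge e^{-8/\delta}/128$ at a point of its instantaneous frequency curve.
\end{theorem}
\begin{IEEEproof}
With (\ref{bestm}) we have $m\delta\le c$, and the bracket in (\ref{deltabound}) is at most $C(c+\sqrt c)$. Choose $c\le1$ so that this is at most $1/e$.

For the converse take $z=\frac12(1+u)e^{it}$, where $u=\zeta(1-e^{-it})^2$ and $|\zeta|=e^{-8/\delta}/64$. Since $(8/\delta)^n\le n!\,e^{8/\delta}$,
\[
|u^{(n)}|\le4|\zeta|2^n\le n!\,(\delta/4)^n/16\qquad(n\ge0).
\]
Hence $|\omega-1|\le|u'/(1+u)|\le\delta/60$. Leibniz's rule gives $|\widetilde\rho_n|\le\frac{17}{15}\,n!\,(16\delta/59)^n\le n!\,\delta^n$ for $n\ge1$. Also $\omega(0)=1$. Let $G_m$ be the Taylor polynomial of degree $m-1$ of $G$ about $\nu=1$. At $(0,\omega_\psi)$ one finds
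\[
2W_\psi=1+\zeta+\zeta^*,\qquad2S_m=1+\zeta+\zeta\,[G_m(-1)-2G_m(0)].
\]
The bracket is real. Therefore either a real or an imaginary $\zeta$ gives $|W_\psi-S_m|\ge|\zeta|/2$.
\end{IEEEproof}

For the model (\ref{wkb}), inserting (\ref{thetaeps}) into (\ref{morsebound}) gives the bound $A[CC_3\sqrt\epsilon\,(\sqrt m+P)]^m$. Thus, for a small $c'>0$ depending also on $\Phi$ and $d$, the choice $m=\lfloor c'/\epsilon\rfloor$ has error at most $Ae^{-m}$ whenever $\epsilon\le c'$ and $P^2\epsilon\le c'$.

\subsection{Implications for the Wavelet Duration}\label{sec:duration}

Fix $m\ge2$, and consider analytic signals with $|z|\le1$ that obey (\ref{stability}) on $\mathbb R$, with $m\delta\le1$ and $P\delta\le1$. By (\ref{deltabound}) and Appendix~\ref{app:lower}, the worst-case residual is of exact order $(P\delta)^m$, with constants depending only on $m$, $\gamma$, and $\beta_0$. At fixed order, the criterion for an accurate local description is therefore that $P\delta$ be small.

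The lowest-order suitability condition of \cite{lo10} is $P^2\delta\le2$, which for small $\delta$ is considerably stronger. Up to a constant, it marks the point at which the two expressions in (\ref{bestm}) cross. When it holds and $\delta$ is small, the least worst-case error over all truncations, in the class of Theorem~\ref{thm:exp}, lies between $e^{-C/\delta}$ and $e^{-c/\delta}$.

\section{Discussion}

The expansion of the AWT in instantaneous modulation functions has been extended to every order for every generalized Morse wavelet. Slow decay of such a wavelet causes leakage from outside the oscillatory part of a record, but places no limit on the number of terms. For signals with controlled modulation at all times, the best local error has been determined up to a constant factor per order. Time and scale derivatives of the transform are covered as well, since $\nu\Psi(\nu)$ and $\nu\Psi'(\nu)$ are linear combinations of Morse wavelets.

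The numerical constants have not been optimized. We also do not claim that the exponent $(P\delta)^{-2}$ in Theorem~\ref{thm:exp} is best possible when $P^2\delta$ is large. Theorem~\ref{thm:lower} concerns hypotheses imposed at a single order, and does not decide that question.

\appendices

\section{Proof of the All-Orders Representation Theorem}\label{app:main}

Translating and rescaling time, we may assume $t=0$ and $\omega(0)=1$. Put $k=\psi_s^*$ and
\[
F(\nu)\equiv\int k(\tau)e^{i\nu\tau}d\tau=\Psi^*(s\nu).
\]
Then $W_\psi=\int kx$, $\int|\tau^lk^{(l)}|=M_l$, and $S_m=\frac12\sum_{n<m}(-i)^nF^{(n)}(1)\,\widetilde z_n(0)/n!$.

\subsection{A Taylor Formula Without Moments}

\begin{lemma}\label{lem:taylor}
The function $F$ is $C^m$ away from zero. If $g$ has compact support, $g^{(m-1)}$ is Lipschitz, and $\sigma=\pm1$, then
\[
\Big|\int kg\,e^{i\sigma\tau}d\tau-\sum_{n<m}\frac{(-i)^n}{n!}F^{(n)}(\sigma)g^{(n)}(0)\Big|\le2^m\Lambda_m\|g^{(m)}\|_\infty .
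\]
\end{lemma}
\begin{IEEEproof}
For $n\le m$, the function $(\tau^nk)^{(m)}$ is a combination of terms $\tau^jk^{(l)}$ with $0\le j\le l\le m$. These are continuous and are dominated by $|\tau^lk^{(l)}|$ for $|\tau|\ge1$, so they are integrable. In the sense of distributions,
\begin{equation}\label{distr}
\int(\tau^nk)^{(m)}e^{i\nu\tau}d\tau=(-i\nu)^m(-i)^nF^{(n)}(\nu).
\end{equation}
The left side is continuous, which proves the first claim.

Whenever $(kf)^{(m)}$ is integrable, define
\[
I(f)\equiv(i\sigma)^m\int(kf)^{(m)}e^{i\sigma\tau}d\tau .
\]
Integration by parts gives $I(g)=\int kg\,e^{i\sigma\tau}$, and (\ref{distr}) gives $I(\tau^n)=(-i)^nF^{(n)}(\sigma)$. The difference to be bounded is therefore $I(R)$, where $R=g-\sum_{n<m}g^{(n)}(0)\tau^n/n!$. Repeated integration from zero shows that $|R^{(m-l)}(\tau)|\le\|g^{(m)}\|_\infty|\tau|^l/l!$. By Leibniz's rule,
\[
|I(R)|\le\|g^{(m)}\|_\infty\sum_{l=0}^m\binom ml\frac{M_l}{l!}\le2^m\Lambda_m\|g^{(m)}\|_\infty .
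\]
\end{IEEEproof}

\subsection{Cells Adapted to the Carrier}

Set $\lambda=m/(4\theta)$ and $\ell(\tau)=\lambda/\omega(\tau)$. The hypotheses give
\begin{equation}\label{ell}
|\ell'|\le\theta/4,\qquad\ell(\tau)\le\lambda+|\tau|/4,\qquad\lambda\le L/8 .
\end{equation}
Let $\tau_0=0$. Define $\tau_{j+1}=\tau_j+\ell(\tau_j)$ for $j\ge0$, and $\tau_{j-1}=\tau_j-\ell(\tau_j)$ for $j\le0$. Since $\ell$ has a positive minimum on $T$, there is a first index $j_+$ with $\tau_{j_+}\ge L$, and $j_+\ge2$. By (\ref{ell}), $\tau_{j_+}\le11L/8$ and $\tau_{j_++1}\le59L/32<2L$. Define $j_-\le-2$ in the same way on the left. Only the points $\tau_{j_--1},\dots,\tau_{j_++1}$ are used, and all lie in $T$.

We use the standard cutoffs obtained by repeated convolution \cite[Secs.~1.3--1.4]{hormander}. Convolve a unit step with $m$ boxes of width $d/m$ and integral one. The result $H$ rises from $0$ to $1$ across an interval of length $d$. The derivative of each box is a measure of total variation $2m/d$, so $H^{(m-1)}$ is Lipschitz and
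\begin{equation}\label{step}
\|H^{(n)}\|_\infty\le(2m/d)^n\qquad(0\le n\le m).
\end{equation}
Let $H_j$ be such a function rising across $[\tau_j,\tau_{j+1}]$. Then $\chi_j=H_{j-1}-H_j$ is supported in $J_j=[\tau_{j-1},\tau_{j+1}]$. The sum $\chi=\sum_{j=j_-}^{j_+}\chi_j$ takes values in $[0,1]$ and equals one on $[-L,L]$. Hence $|\int k(1-\chi)x|$ is at most the last term of (\ref{mainbound}).

For any constant $\omega_o$, Leibniz's rule and (\ref{level}) give
\begin{equation}\label{demod}
\Big|\frac{d^n}{d\tau^n}\big[z(\tau)e^{-i\omega_o\tau}\big]\Big|\le A\big[\theta\omega(\tau)+|\omega(\tau)-\omega_o|\big]^n\qquad(0\le n\le m).
\end{equation}

\subsection{The Central Cells}

The function $\chi_c=\chi_{-1}+\chi_0+\chi_1$ equals one on $[-\lambda,\lambda]$. Its two transition intervals have lengths between $3\lambda/4$ and $5\lambda/4$. Thus $|\chi_c^{(n)}|\le(11\theta)^n$, and $\chi_c$ is supported in $|\tau|\le9\lambda/4$. On this set $|\ell-\lambda|\le9\theta\lambda/16$, so that $\omega\le16/7$ and $|\omega-1|\le9\theta/7$. With $\omega_o=1$, the bracket in (\ref{demod}) is at most $4\theta$. Therefore $g=\chi_cze^{-i\tau}$ satisfies
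\[
\|g^{(m)}\|_\infty\le A(15\theta)^m,\qquad g^{(n)}(0)=\widetilde z_n(0).
\]
Now $\chi_cx=\frac12(ge^{i\tau}+g^*e^{-i\tau})$, and $F$ vanishes near $-1$. Applying Lemma~\ref{lem:taylor} to both terms gives
\begin{equation}\label{near}
\Big|\int k\chi_cx-S_m\Big|\le A\Lambda_m(30\theta)^m .
\end{equation}

\subsection{The Outer Cells}

Let $|j|\ge2$, and write $\omega_j=\omega(\tau_j)$ and $\ell_j=\ell(\tau_j)$. By (\ref{ell}), both halves of $J_j$ have lengths between $4\ell_j/5$ and $4\ell_j/3$. Hence $|\chi_j^{(n)}|\le(10\theta\omega_j)^n$. On $J_j$ we also have $|\ell-\ell_j|\le\theta\ell_j/3$, so that $\omega\le3\omega_j/2$ and $|\omega-\omega_j|\le\theta\omega_j/2$. By (\ref{demod}), the function $g_j=\chi_jze^{-i\omega_j\tau}$ satisfies
\[
|g_j^{(n)}|\le A(12\theta\omega_j)^n\qquad(0\le n\le m).
\]
Every $\tau\in J_j$ has $|\tau|\ge\lambda$, and therefore
\[
\frac1{\omega_j}=\frac{\ell_j}\lambda\le\frac32\,\frac{\lambda+|\tau|/4}{\lambda}\le\frac{15|\tau|}{8\lambda}\le\frac{8\theta|\tau|}{m}.
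\]
Write $\chi_jx=\frac12(g_je^{i\omega_j\tau}+g_j^*e^{-i\omega_j\tau})$ and integrate by parts $m$ times. This gives
\begin{align*}
\Big|\int k\chi_jx\Big|&\le A\sum_{l=0}^m\binom ml(12\theta)^{m-l}\int_{J_j}\omega_j^{-l}|k^{(l)}|\,d\tau\\
&\le A\sum_{l=0}^m\binom ml(12\theta)^{m-l}\frac{(8\theta)^l}{m^l}\int_{J_j}|\tau^lk^{(l)}|\,d\tau .
\end{align*}
Almost every point lies in at most two cells, and $m^l\ge l!$. The outer cells thus contribute at most $2A\Lambda_m(20\theta)^m$ in total. Adding (\ref{near}) and the leakage term proves (\ref{mainbound}).

\section{Bounding the Dilation Norm of the Morse Wavelets}\label{app:morse}

Let $\|f\|_W$ be the $L^1$ norm of the inverse Fourier transform $h$ of $f$. It is invariant under dilations of $f$. For $1<p\le2$ we have an inequality of Carlson--Beurling type,
\begin{equation}\label{carlson}
\|f\|_W\le C_p\|f\|_p^{1-1/p}\|f'\|_p^{1/p}.
\end{equation}
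Indeed, the H\"older and Hausdorff--Young inequalities bound the integrals of $|h|$ over $|\tau|<a$ and $|\tau|>a$ by $C_pa^{1/p}\|f\|_p$ and $C_pa^{1/p-1}\|f'\|_p$. One then takes $a=\|f'\|_p/\|f\|_p$.

Fix $p\in(1,2]$ with $p(1-\beta_0)<1$. For $\beta\ge\beta_0$,
\begin{equation}\label{laplace}
\int_0^\infty\big(1+\nu^{(\gamma-1)p}\big)G^p\,d\nu\le C\beta^{-1/2},\qquad
\int_0^\infty\Big|\frac{1-\nu^\gamma}{\nu}\Big|^pG^p\,d\nu\le C\beta^{-(p+1)/2}.
\end{equation}
To see this, note that $\beta^{-1}\ln G$ is independent of $\beta$ and attains its maximum, zero, only at $\nu=1$, where it is nondegenerate. Both integrals are finite at $\beta_0$ by the choice of $p$, and decrease with $\beta$. Laplace's method gives the stated orders as $\beta\to\infty$.

Let $|\alpha|\le\alpha_0\equiv\min\{\pi/(3\gamma),\pi/6\}$ and $q=\cos\gamma\alpha\ge1/2$. Continuing $G$ from the positive axis, we have for $\nu>0$
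\[
G\big(q^{-1/\gamma}\nu e^{-i\alpha}\big)=e^{-i\alpha\beta}q^{-\beta/\gamma}f_\alpha(\nu),\qquad
f_\alpha(\nu)\equiv G(\nu)\,e^{i(\beta/\gamma)\nu^\gamma\tan\gamma\alpha}.
\]
All these functions are set to zero for $\nu\le0$. Since
\[
f_\alpha'=\beta\big[(1-\nu^\gamma)/\nu+i\nu^{\gamma-1}\tan\gamma\alpha\big]f_\alpha ,
\]
the bounds (\ref{laplace}) give $\|f_\alpha\|_p\le C\beta^{-1/(2p)}$ and $\|f_\alpha'\|_p\le C\beta^{1/2-1/(2p)}(1+P|\alpha|)$. The powers of $\beta$ cancel in (\ref{carlson}). Moreover $-\ln q\le(\gamma\alpha)^2$, so $q^{-\beta/\gamma}\le e^{P^2\alpha^2}$. It follows that
\begin{equation}\label{rotated}
\|G(\,\cdot\,e^{-i\alpha})\|_W\le C(1+P|\alpha|)e^{P^2\alpha^2}\le Ce^{2P^2\alpha^2}.
\end{equation}

By scale invariance of $M_l$ we may take $\Psi=2G$. Put $r_0=\sin\alpha_0\le1/2$ and
\[
h_w(\tau)\equiv\frac1{\pi w}\int_0^\infty G(\nu/w)e^{i\nu\tau}d\nu .
\]
This is holomorphic in $w$ on a neighborhood of $|w-1|\le r_0$, because $\Re\,w^{-\gamma}>0$ there. For real $w$ it equals $\psi(w\tau)$. Its $l$th derivative at $w=1$ is therefore $\tau^l\psi^{(l)}(\tau)$.

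On the circle $|w-1|=r\le r_0$ we have $|w|\ge1/2$ and $|\arg w|\le\min\{2r,\alpha_0\}$. Thus (\ref{rotated}) gives $\|h_w\|_1\le Ce^{8P^2r^2}$. Cauchy's formula, integrated over $\tau$, yields
\[
M_l/l!\le Cr^{-l}e^{8P^2r^2}.
\]
For $l\ge1$ take $r=\min\{r_0,\sqrt l/P\}$ to obtain $M_l/l!\le C(e^8/r_0)^l(1+P/\sqrt l)^l$. The case $\alpha=0$ of (\ref{rotated}) gives $M_0\le C$. Finally, $l\ln(1+P/\sqrt l)$ increases with $l$, since its derivative is $\ln(1+y)-y/(2+2y)>0$ with $y=P/\sqrt l$. This proves Lemma~\ref{lem:morse}.

\section{Proof of the Optimal Local Error}\label{app:lower}

The upper bound in (a) follows from (\ref{morsebound}) when $\mu<1$. When $\mu=1$, take $\mathcal F=0$ and use $|W_\psi|\le M_0\le C$. For the lower bounds we use the usual argument of optimal recovery \cite{micchelli}, exhibiting two signals with the same data and different transforms.

\subsection{Two Indistinguishable Signals}

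Let $h(\tau)=\sum_jb_je^{i\kappa_j\tau}$ be a finite sum with real $b_j$ and $\kappa_j$, having a zero of order at least $m$ at the origin. Suppose $\sum|b_j|\le D$ and $|\kappa_j|\le B$, and put $\Sigma_\pm=\sum_jb_jG(\pm(1+\kappa_j))$. We claim that
\begin{equation}\label{twopoint}
E_m(\theta)\ge\frac{|\Sigma_+|}{32mD}\min\Big\{1,\frac\theta{2B}\Big\}^m ,
\end{equation}
and that the same bound holds for $E_m^+(\theta)$ if every $\kappa_j\ge-1$.

Let $u=\zeta h$ with $|\zeta|=(8mD)^{-1}\min\{1,\theta/(2B)\}^m$. Then
\begin{equation}\label{ubound}
|u^{(n)}|\le\frac{(\theta/2)^n}{8m}\qquad(0\le n\le m).
\end{equation}
Compare $z_o=\frac12e^{i\tau}$ with $z=\frac12(1+u)e^{i\tau}$. The instantaneous frequency of $z$ is $\omega=1+\Im\{u'/(1+u)\}$, and $|1+u|\ge7/8$. Hence
\[
|\omega-1|\le\frac\theta{14m},\qquad|\omega'|\le\frac{\theta^2}{28m}+\frac{\theta^2}{196m^2}\le\frac{\theta^2\omega^2}{20m}.
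\]
Leibniz's rule gives
\[
|\widetilde z_n|\le\frac9{16}\Big(\frac{\theta/2+\theta/14}{13/14}\Big)^n\le\frac9{16}\theta^n .
\]
Both signals thus satisfy (\ref{level}) with $A=1$, with a strict margin. They have the same derivatives through order $m-1$ at zero, and both have $\omega(0)=1$.

At $(0,\omega_\psi)$, the transforms of their real parts differ by $\frac12(\zeta\Sigma_++\zeta^*\Sigma_-)$. For either a real or an imaginary $\zeta$, this has modulus at least $|\zeta\Sigma_+|/2$. Any $\mathcal F$ errs by at least half that amount on one of the two signals, which proves (\ref{twopoint}).

If every $\kappa_j\ge-1$, multiply both signals by
\[
v(\tau)=(1-ia\tau)^{-1}=\int_0^\infty e^{-y}e^{iay\tau}dy,\qquad a>0 .
\]
The products are nowhere-vanishing analytic signals, and they still have equal data at zero. We have $|v|\le1$ and $|v^{(n)}/v|\le n!\,a^n$. The bounds above therefore change by $O(a)$, uniformly in $\tau$, and (\ref{level}) still holds for small $a$. The scale becomes $\omega_\psi/(1+a)$. As $a\to0$, the transforms converge to the previous ones, by dominated convergence and the continuity of dilation in $L^1$. This proves the claim for $E_m^+$.

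\subsection{Parts (a) and (b)}

We use the maximally flat polynomial familiar from filter design \cite{daub88},
\[
Q(w)=1-w^m\sum_{j=0}^{m-1}\binom{m-1+j}{j}(1-w)^j .
\]
The sum is the Taylor polynomial of $w^{-m}$ about $w=1$, so $Q$ has a zero of order at least $m$ there. Its constant term is one, and its other terms have degrees between $m$ and $2m-1$. The absolute values of its coefficients sum to at most $1+2^{m-1}\binom{2m-1}{m-1}\le8^m$. For real $b\ne0$ take
\[
h(\tau)=Q(e^{ib\tau/m}),\qquad D=8^m,\qquad B=2|b| .
\]
Since $64m\le16^m$ for $m\ge2$, the right side of (\ref{twopoint}) is at least
\begin{equation}\label{simple}
128^{-m}\min\{1,\theta/(4|b|)\}^m\qquad\text{whenever }|\Sigma_+|\ge\tfrac12 .
\end{equation}

Suppose $m\le KP^2$, and take $b=e^{3\sqrt m/P}-1$. For $y\ge0$,
\[
\ln G(e^y)=\beta\big[y-(e^{\gamma y}-1)/\gamma\big]\le-P^2y^2/2 ,
\]
so $G(1+b)\le e^{-9m/2}$. Every nonzero $\kappa_j$ is at least $b$, and $G$ decreases on $[1,\infty)$. Thus $\Sigma_+\ge1-8^me^{-9m/2}\ge1/2$. Because $\sqrt m/P\le\sqrt K$, the product $b(1+P/\sqrt m)$ is bounded by a constant depending only on $K$. All $\kappa_j$ are nonnegative, so (\ref{simple}) proves (b).

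With $K=1$ this also proves the lower bound in (a) for $m\le P^2$. For $m>P^2$ take $b=-1$. Every nonzero $\kappa_j$ then has $1+\kappa_j\le0$, so $\Sigma_+=1$. Since now $\mu\le2\theta$, (\ref{simple}) completes the proof of (a).

For the statement in Section~\ref{sec:duration}, fix $m$ and take $K=m/(\beta_0\gamma)$. By (\ref{ubound}) and the chain rule, the $n$th derivative of $\ln(1+u)$ is at most $C_m\theta^n$ in modulus for $1\le n\le m$. If $\theta=c_m\delta$ with $c_m$ small, the analytic signals used for (b) therefore satisfy (\ref{stability}) for small $a$. They force an error of at least a constant times $(P\delta)^m$ when $P\delta\le1$.

\subsection{Part (c)}

Here constants may depend on $\beta$ and $\gamma$. Take $h(\tau)=e^{-i\tau}(e^{i\kappa\tau}-1)^m$ with $0<\kappa\le1/m$. Then $b_j=(-1)^{m-j}\binom mj$ and $\kappa_j=j\kappa-1\in[-1,0]$, so we may take $D=2^m$ and $B=1$. From (\ref{morse}) and $1-e^{-y}\le y$,
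\[
|\Sigma_+|\ge\kappa^\beta\Big[|d_m|-2^m\frac\beta\gamma\,m^{\beta+\gamma}\kappa^\gamma\Big]e^{\beta/\gamma},\qquad d_m\equiv\sum_{j=0}^mb_j\,j^\beta .
\]
The mean value theorem for finite differences gives
\[
d_m=\beta(\beta-1)\cdots(\beta-m+1)\,\nu_*^{\beta-m}
\]
for some $\nu_*\in(0,m)$. As $\beta$ is not an integer, $d_m\ne0$. For $m>\beta$ we have $|d_m|\ge m^{\beta-m}\Gamma(m-\beta)/|\Gamma(-\beta)|$. Stirling's formula then gives $c_1>0$ with $|d_m|\ge c_1^m$ for all $m\ge2$.

Choose $\kappa=c_2^m$, with $c_2\le1/2$ so small that the subtracted term is at most $c_1^m/2$ for all $m\ge2$. Then $|\Sigma_+|\ge(c_1c_2^\beta)^m/2$. Since $\mu\le(1+P)\theta$, the bound (\ref{twopoint}) for $E_m^+$ proves (c).

\subsection{Part (d)}

Here constants depend on $\beta$. Normalize as in Appendix~\ref{app:main}, with $s=\omega_\psi$. Let $H$ be the cutoff (\ref{step}) of order $m+1$ rising across $[-m-1,0]$, so that $|H^{(n)}|\le2^n$ for $n\le m+1$. Define $k_1$ by
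\[
\int k_1(\tau)e^{i\nu\tau}d\tau=F_1(\nu)\equiv2\nu^\beta e^{\beta(1-\nu)}H(\nu),\qquad\nu\in\mathbb R .
\]
Since $\nu^\beta$ is a polynomial, Leibniz's rule gives $\|F_1^{(n)}\|_2\le C^m$ for $n\le m+1$. By (\ref{carlson}), $\int|\tau^nk_1|\le C^m$ for $n\le m$.

The functions $F_1$ and $F$ agree for $\nu>0$. For an analytic signal, Plancherel's theorem therefore gives $W_\psi=\frac12\int k_1z$. Hence
\[
W_\psi-S_m=\frac12\int k_1R\,e^{i\tau}d\tau,\qquad R\equiv ze^{-i\tau}-\sum_{n<m}\widetilde z_n(0)\frac{\tau^n}{n!}.
\]
For $|\tau|\le\lambda$, the estimate of (\ref{demod}) on the central cells gives $|R|\le(4\theta|\tau|)^m/m!$. For $|\tau|>\lambda$, the bounds (\ref{level}) and $\theta\lambda=m/4$ give $|R|\le(1+e^{m/4})(|\tau|/\lambda)^m$. In both ranges $|R|\le(C\theta|\tau|/m)^m$. Integrating against $|k_1|$ proves (d).

\end{document}
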